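# Bounds on One-Dimensional Localization Transitions from Free Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janik, Nowak, Papp and Zahed located the de-pinning transition of the Hatano–Nelson chain by treating hopping and disorder as free random variables. We ask how large the error of this approximation can be. For independent, identically distributed real site energies with a finite logarithmic moment, we prove that the free potential equals the inverse localization length $\gamma$ up to absolute factors, at every energy. The field at which complex eigenvalues first appear lies between $1/12$ and $2$ times the predicted one. As the predicted field tends to zero, the ratio of the two fields has lower limit exactly $1/3$ and upper limit exactly $1$ over all non-degenerate site distributions. We also prove that $\gamma\ge\frac1{12}\langle\log(1+(V-V')^2/4)\rangle$ at unit hopping, where $V,V'$ are independent site energies, and that this constant is optimal.

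**1.** In the model of Hatano and Nelson [1], an imaginary vector potential pulls localized states off the real axis. Janik, Nowak, Papp and Zahed [2] computed the resulting spectral curve from the addition law for free random variables, which is equivalent to the coherent potential approximation [3]. The true curve is a level line of the Lyapunov exponent [4,5]. The approximation is exact for Cauchy disorder [3,6], and it is numerically good for box and Gaussian disorder [2,7]. However, it treats the scattering at each site separately, whereas localization involves interference between sites. It is therefore not evident that it must give even the right order of magnitude.

Positivity of the Lyapunov exponent goes back to Furstenberg [8]. There are expansions at weak coupling [9], strong coupling [10] and low density [11], upper bounds from second moments [12], and quantitative lower bounds from an uncertainty principle [13]. Free convolution has also been compared with classical convolution [14], although the density of states is in general neither. We know of no earlier comparison with the free prediction that is uniform in the energy and the site distribution, and of no earlier lower bound of this generality with an optimal constant.

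In this letter we give both. Section 2 states the results. Section 3 bounds the Lyapunov exponent by the free potential, and section 4 bounds the free potential through an averaged determinant. Section 5 derives a Fourier identity, from which the lower bounds follow in sections 6 and 7. Section 8 determines the extreme errors in the critical field for weak pinning.

**2.** On a ring of $N$ sites consider
$$(H\psi)_j=e^{h}\psi_{j-1}+e^{-h}\psi_{j+1}+V_j\psi_j ,$$
which corresponds to $|t|=2$ in [2]. The $V_j$ are real and independent with common law $\mu$. Brackets denote averages and primes denote independent copies. Throughout, we assume only that $\langle\log(1+|V|)\rangle<\infty$.

The Lyapunov exponent is
$$\gamma(z)=\lim_{N\to\infty}\frac1N\big\langle\log\|T(z-V_N)\cdots T(z-V_1)\|\big\rangle,\qquad T(x)=\begin{pmatrix}x&-1\\1&0\end{pmatrix}.$$
By subadditivity the limit is also the infimum over $N$. By the Thouless formula [5,15], $\gamma$ is everywhere the logarithmic potential of the density of states at $h=0$. Goldsheid and Khoruzhenko [5] proved that the non-real part of the limiting eigenvalue distribution lies on the curve $\gamma(z)=|h|$. This part is present exactly when $|h|$ exceeds
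$$h_c=\inf_{E\in\mathbb R}\gamma(E).$$

Let $\mu_0$ be the arcsine law on $[-2,2]$. The approximation of [2] replaces the density of states by the free convolution $\mu_0\boxplus\mu$. Thus it replaces $\gamma$ and $h_c$ by
$$F(z)=\int\log|z-\lambda|\,d(\mu_0\boxplus\mu)(\lambda),\qquad h_F=\inf_{E\in\mathbb R}F(E).$$
How far from the truth can these be, if $\mu$ is chosen as unfavourably as possible?

**Theorem 1.** *For every $\mu$ with a finite logarithmic moment and every $z\in\mathbb C$,*
$$\frac{F(z)}{4000}\le\gamma(z)\le 2F(z).$$

Hence the region enclosed by the true curve at field $h$ lies between the regions predicted for the fields $h/2$ and $4000h$.

**Theorem 2.** *For every such $\mu$ and every real $E$,*
$$\gamma(E)\ge\frac{\mathcal D}{12},\qquad \mathcal D=\Big\langle\log\Big(1+\frac{(V-V')^2}{4}\Big)\Big\rangle .$$
*The constant $1/12$ cannot be increased.*

**Theorem 3.** *For every such $\mu$ we have $h_F/12\le h_c\le2h_F$. If $\mu$ ranges over these laws, point masses excluded, then*
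$$\liminf_{h_F\to0}\frac{h_c}{h_F}=\frac13,\qquad \limsup_{h_F\to0}\frac{h_c}{h_F}=1 .$$

We do not claim that the constants in Theorem 1, or in the first statement of Theorem 3, are optimal.

**3.** In this section we prove that $\gamma\le2F$. We use the following facts about free convolution [16].

(a) For $\operatorname{Im}z>0$, the Cauchy transform $G$ of $\mu_0\boxplus\mu$ satisfies $G=G_{\mu_0}(\omega_1)=G_\mu(\omega_2)$. Here the $\omega_j(z)$ are analytic, $\operatorname{Im}\omega_j\ge\operatorname{Im}z$, and $\omega_1+\omega_2=z+1/G$.

(b) Free convolution is associative, weakly continuous and monotone for stochastic order. In particular $\mu_0\boxplus\mu$ lies between the translates of $\mu$ by $\pm2$.

(c) Free and classical convolution with a Cauchy law agree.

Let $z=E+iy$ with $y>0$. Write $\omega_1=w+1/w$, where $|w|<1$ and $\operatorname{Im}w<0$. Then (a) gives
$$G=\frac{w}{1-w^2}=\Big\langle\frac1{z-2w-V}\Big\rangle, \tag{1}$$
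and therefore
$$F(z)=\langle\log|z-2w-V|\rangle-\log|1-w^2| . \tag{2}$$
Indeed, both sides of (2) are real parts of analytic functions with derivative $G$, and both are $\log y+o(1)$ as $z=iy\to i\infty$. For the box law, (2) is the potential computed in [2]. Since $|G|=|\omega_1^2-4|^{-1/2}\le(2y)^{-1/2}$, we also have
$$0\le F(E+iy)-F(E)\le\sqrt{2y}. \tag{3}$$

Put
$$\zeta=\frac{1-w^2}{z-2w-V},\qquad u=\zeta-w,\qquad \tau=\frac{1-|w|^2}{2}.$$
Equation (1) says that $\langle u\rangle=0$. Its imaginary part gives
$$\langle|\zeta|^2\rangle=\frac{(1+|w|^2)\,|\operatorname{Im}w|}{y+2|\operatorname{Im}w|}\le1-\tau .$$
Thus $\langle|u|^2\rangle\le\tau$, and by Jensen's inequality
$$F=-\langle\log|\zeta|\rangle\ge\tau/2 . \tag{4}$$

For $\xi\in\mathbb C^2$ use the coordinates $a=w\xi_1-\xi_2$ and $b=\xi_1-w\xi_2$. The matrix $\zeta\,T(z-V)$ then acts as
$$(a,b)\mapsto(w^2a,\,b)+u\,(2wa-b,\,a).$$
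Let $P=1+\tau-w^2$, so that $|P|\ge3\tau$. The equation $Pc+\tau\bar c=-2\tau w$ has a unique solution $c$, which satisfies
$$|c|\le|w|<1,\qquad \tau-\operatorname{Re}(cw)=\frac{4\tau^2}{|P|^2-\tau^2}>0 .$$
The form $Q(a,b)=|a|^2+|b|^2+2\operatorname{Re}(ca\bar b)$ is therefore positive definite. Its average after one step is at most
$$Q(w^2a,b)+\tau Q(2wa-b,a)=(1+\tau)Q(a,b)-4\tau\big(\tau-\operatorname{Re}(cw)\big)|a|^2 .$$
This is at most $(1+\tau)Q(a,b)$. Iterating, and using Jensen's inequality and (4), we obtain
$$\gamma-F\le\tfrac12\log(1+\tau)\le F .$$
Letting $y\downarrow0$ covers real $z$, and conjugation covers the lower half-plane.

**4.** In this section we derive three upper bounds on $F$. For real $x$ and $s>0$, set $\theta=(x-V)/s$ and
$$\ell(x,s)=\tfrac12\langle\log(1+\theta^2)\rangle,\qquad \delta(x,s)=\Big\langle\frac{\theta}{1+\theta^2}\Big\rangle,\qquad \Lambda=\ell+\tfrac12|\delta| .$$
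Let $\ell(s)=\min_x\ell(x,s)$. This is nonincreasing in $s$, and $\delta=s\,\partial_x\ell$ vanishes at every minimizer.

For real $E$, the first two bounds are
$$F(E)\le2\ell(E,2), \tag{5}$$
$$F(E)\le\ell(E,2)+\frac{2\ell(E,2)^2}{1-4\ell(E,2)}\qquad\text{if }\ell(E,2)<\tfrac14 . \tag{6}$$
For the third, let $\Omega\in\mathbb C$ and $(x,s)$ satisfy
$$|\Omega|\ge1,\qquad s=-\operatorname{Im}\Omega>0,\qquad E-x=\operatorname{Re}(\Omega+1/\Omega). \tag{7}$$
Then
$$F(E)\le\log|\Omega|+\Lambda(x,s). \tag{8}$$

It suffices to prove these for laws with finitely many atoms of rational weight. Indeed, any $\mu$ is a weak limit of such laws with $\log(1+|V|)$ uniformly integrable. Along this sequence $\ell$ and $\delta$ converge, and so does $F(E)$, by (b) and (3).

Take a list $v_1,\dots,v_N$ with empirical law exactly $\mu$, and put $p(z)=\prod_j(z-v_j)$. Let $Z_N(z)$ be the characteristic polynomial of the open chain, averaged over all arrangements of this list. Fixing the composition in this way is a form of Morita's constrained annealing [17]. The clean chain has characteristic polynomial
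$$p_0(z)=\sum_j(-1)^j\binom{N-j}{j}z^{N-2j},$$
and expansion in principal minors gives
$$Z_N(z)=\frac1{N!}\sum_{k=0}^Np_0^{(k)}(z)\,p^{(N-k)}(0).$$
This is the finite free convolution of $p_0$ and $p$. That operation is symmetric and preserves real-rootedness [18]. If the two root distributions converge with uniformly bounded supports, the moments of the resulting root distribution converge to those of the free convolution [19]. Hence
$$\frac1N\log|Z_N(z)|\to F(z),\qquad \operatorname{Im}z>0. \tag{9}$$

The probability density $\kappa_N(s)\propto(1+s^2)^{-N-3/2}$ on $\mathbb R$ has a normalizing factor of order $\sqrt N$. Its moment of order $2j$ is $(2j)!\,(N-j)!/(4^jj!\,N!)$. Exchanging $p_0$ and $p$, we find
$$Z_N(z)=\sum_j(-1)^j\frac{(N-j)!}{N!\,j!}\,p^{(2j)}(z)=\int p(z+2is)\,\kappa_N(s)\,ds .$$
Use (9) and let $z\to E$. With $a=(E-V)/2$, this gives
$$F(E)\le\sup_s\ \frac12\Big\langle\log\frac{4(a^2+s^2)}{(1+s^2)^2}\Big\rangle .$$
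Now (5) follows from $2\sqrt{a^2+s^2}\le(1+a^2)(1+s^2)$. For (6), put $\epsilon=\langle a^2/(1+a^2)\rangle\le2\ell(E,2)$. By Jensen's inequality,
$$F(E)-\ell(E,2)\le\sup_s\frac12\log\frac{4(\epsilon+(1-\epsilon)s^2)}{(1+s^2)^2}\le\frac12\log\Big(1+\frac{\epsilon^2}{1-2\epsilon}\Big),$$
which implies (6).

To prove (8), take $z=E+iy$ and, for the moment, $\theta=(x+iy-V)/s$. Define $\ell$ and $\delta$ with $1+|\theta|^2$ in place of $1+\theta^2$. Use the norm
$$\|\xi\|^2=|\xi_1-\xi_2\operatorname{Re}\Omega|^2+s^2|\xi_2|^2 .$$
With $A=\xi_1\operatorname{Re}(1/\Omega)-\xi_2$ and $B=s\xi_1$, we have
$$\|\xi\|^2=|\Omega|^2|A|^2+|\Omega|^{-2}|B|^2,\qquad \|T(z-V)\xi\|^2=|A+\theta B|^2+|B|^2 .$$
Consequently
$$\Big\langle\frac{\|T(z-V)\xi\|^2}{1+|\theta|^2}\Big\rangle\le|A|^2+|B|^2+2|\delta AB|\le(1+|\delta|)\,|\Omega|^2\|\xi\|^2 .$$

Iterate this over $N$ independent sites. If $\mu$ has $r$ atoms, the sample has empirical law exactly $\mu$ with probability at least $(N+1)^{-r}$. On that event it is a uniformly random arrangement of the list, and $\prod_j(1+|\theta_j|^2)=e^{2N\ell}$. The characteristic polynomial is an entry of the product of transfer matrices, so
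$$|Z_N(z)|^2\le C(N+1)^r e^{2N\ell}(1+|\delta|)^N|\Omega|^{2N}.$$
By (9), and letting $y\downarrow0$, we obtain (8).

**5.** We turn to lower bounds on $\gamma$. Since $\gamma$ and $F$ are the Poisson integrals of their values on the real axis, we need only treat real $E$.

We may also assume that $\mu$ has a bounded density. To see this, add to $V$ an independent Cauchy variable of width $y$. By (b) and (c), this changes $F(E)$ into $F(E+iy)\ge F(E)$. As $y\downarrow0$, the new $\mathcal D$ tends to the old one. The upper limit of the new Lyapunov exponent is at most $\gamma(E)$, since it is an infimum over $N$ of continuous functions of $y$.

The Markov chain $m\mapsto1/(E-V-m)$ on the compact space $\mathbb R\cup\{\infty\}$ has a stationary law $\nu$. Let $m$ have this law and be independent of $V$. Then $m$ is finite almost surely, and
$$1/m\ \overset{\rm law}{=}\ E-V-m . \tag{10}$$
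So $1/m$ has a bounded density. It follows that $\log_+|m|$ is integrable, and then by (10) so is $\log|m|$. If $Y$ is independent of $m$ and $\log|Y|$ is integrable, the identity
$$\log|1/m-1/Y|=\log|m-Y|-\log|m|-\log|Y| \tag{11}$$
shows that $\log|m-Y|$ is integrable too.

Apply $N$ transfer matrices to the vector $(1,m)$. The first component becomes $\prod_{j=1}^N m_j^{-1}$, where the $m_j$ form the stationary chain. Therefore
$$g:=-\langle\log|m|\rangle\le\gamma(E).$$

For real variables $X_1,X_2$ with integrable $\log|X_j|$, we have
$$\langle\log|X_1|\rangle-\langle\log|X_2|\rangle=\int_0^\infty\! dy\int_0^\infty e^{-ty}\langle\cos tX_2-\cos tX_1\rangle\,dt . \tag{12}$$
This follows by integrating $y/(y^2+X_2^2)-y/(y^2+X_1^2)$, whose sign does not depend on $y$.

Take $X_1=1/m-1/m'$ and $X_2=m-m'$, and let hats denote characteristic functions. By (10) and (11),
$$2g=\int_0^\infty|\hat\nu(t)|^2\big(1-|\hat\mu(t)|^2\big)\frac{dt}{t}. \tag{13}$$
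In particular $g\ge0$. This identity is in the spirit of the known relation between the escape of a random walk and the energy of a harmonic embedding in Hilbert space [20].

**6.** In this section we prove the inequality of Theorem 2. Define the positive semidefinite form
$$J_v(\eta,\sigma)=\int_0^\infty\operatorname{Re}\big(\hat\eta\,\overline{\hat\sigma}\big)\,(1-\cos vt)\,\frac{dt}t .$$
Let $\bar\nu$ be the equal mixture of the laws of $m$ and $1/m$, and write $J_v=J_v(\bar\nu,\bar\nu)$. By (10), $|\hat{\bar\nu}|\le|\hat\nu|$. Thus (13) gives $2g\ge\langle J_{V-V'}\rangle$, and it is enough to show that
$$6J_v\ge\log(1+v^2/4),\qquad v>0. \tag{14}$$

Suppose first that $v>2$. Let $k_1,k_2,\dots$ be independent nonzero integers, each equal to $k$ with probability $3^{-|k|}$, and put
$$Y=\cfrac1{k_1v+\cfrac1{k_2v+\cdots}} .$$
The maps $y\mapsto1/(kv+y)$ are uniform contractions of $[-1,1]$. Hence $Y$ is well defined, $|Y|\le1$, and $1/Y$ has the law of $kv+Y$ with $k$ independent of $Y$.

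If the digits of $Y$ and $Y'$ first differ at place $n$, then
$$|Y-Y'|\ge(v-2)\prod_{j\le n}\big[v^2(|k_j|+1)(|k_j'|+1)\big]^{-1}.$$
By Wald's identity, $\log|Y-Y'|$ is integrable. Also $|Y-1/Y'|\ge v-2$. Together with section 5, this makes all the logarithms below integrable.

Let $\sigma$ be the equal mixture of the laws of $Y$ and $1/Y$. It is the law of $jv+Y$, where $j\in\mathbb Z$ has weight $\frac12 3^{-|j|}$. So $\hat\sigma=2\langle e^{itY}\rangle/(5-3\cos vt)$, or equivalently
$$3(1-\cos vt)\,\hat\sigma(t)=\langle e^{itY}\rangle-\langle e^{it/Y}\rangle .$$
Let $M$ be independent of $Y$, with law $\eta$ equal to $\sigma$ or $\bar\nu$. In both cases $M$ and $1/M$ have the same law. By (12) and (11),
$$3J_v(\eta,\sigma)=\langle\log|M-1/Y|\rangle-\langle\log|M-Y|\rangle=-\langle\log|Y|\rangle .$$
For $\eta=\sigma$, the integrals in (12) can be exchanged by positivity. For $\eta=\bar\nu$, they can be exchanged by the Cauchy–Schwarz inequality if $J_v<\infty$, and otherwise there is nothing to prove.

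Now $J_v\ge2J_v(\bar\nu,\sigma)-J_v(\sigma,\sigma)$. The digit $k$ is symmetric, and $|k|\ge2$ with probability $1/3$. Therefore
$$6J_v\ge\langle\log(k^2v^2-Y^2)\rangle\ge\log(v^2-1)+\tfrac13\log4\ge\log\big[\tfrac32(v^2-1)\big]. \tag{15}$$
This implies (14) for $v>2$.

For smaller $v$ we use $J_v\ge J_{nv}/n^2$, which follows from $1-\cos nvt\le n^2(1-\cos vt)$. If $1<v\le2$, take $n=2$ and use
$$\tfrac32(4v^2-1)\ge(1+v^2/4)^4 .$$
If $v\le1$, choose $n$ with $x=nv\in(2,3]$ and use
$$\log\big[\tfrac32(x^2-1)\big]\ge x^2/4 .$$
Each of these inequalities holds at the two endpoints, and so throughout, by concavity in $v^2$ or $x^2$. With (15), they prove (14).

**7.** In this section we complete Theorem 1. The concentration of $m$ on the scale $y$ is measured by
$$q(y)=\sup_a\Big\langle\frac{y^2}{y^2+(a-m)^2}\Big\rangle .$$
This function is nondecreasing and $q(y)/y^2$ is nonincreasing, so $q$ is continuous. Since $m$ has no atoms, $q$ runs from $0$ to $1$. We bound the two terms in (8) separately, and then choose a scale at which both bounds are useful.

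First, we claim that
$$g\ge\frac{q(s)^3}{4\pi^2}\,\ell(s). \tag{16}$$
Let $d\mathbb P_y=ye^{-ty}dt$ on $t>0$, and set
$$\beta=\int|\hat\nu|\,d\mathbb P_y\ge q(y),\qquad I_y(v)=\int|\hat\nu|^2(1-\cos vt)\,d\mathbb P_y .$$
For $\lambda>0$, the Fourier coefficients of $(1+\lambda-\cos\phi)^{-1}$ lie between $0$ and $(2\lambda)^{-1/2}$. Hence, for $v\neq0$,
$$\int\frac{d\mathbb P_y}{1+\lambda-\cos vt}\le\frac K{\sqrt{2\lambda}},\qquad K=\sum_{n\in\mathbb Z}\frac{y^2}{y^2+n^2v^2}=\frac{\pi y}{v}\coth\frac{\pi y}{v}.$$
The Cauchy–Schwarz inequality and $|\hat\nu|^2\le|\hat\nu|$ give $\beta^2\le(I_y+\lambda\beta)K/\sqrt{2\lambda}$. Take $\lambda=\beta^2/(2K^2)$ and use $K^2\le1+\pi^2y^2/v^2$. Then
$$I_y(v)\ge\frac{q(y)^3}{2}\,\frac{v^2}{v^2+\pi^2y^2}.$$
By (13), $2g=\int_0^\infty\langle I_y(V-V')\rangle\,dy/y$. Keeping only $y\ge s$, we get
$$g\ge\frac{q(s)^3}{8}\Big\langle\log\Big(1+\frac{(V-V')^2}{\pi^2s^2}\Big)\Big\rangle\ge\frac{q(s)^3}{4\pi^2}\,\langle\ell(V',s)\rangle ,$$
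which proves (16).

Second, we claim that whenever (7) holds,
$$\big(1-2q(s)\big)\log|\Omega|\le\Lambda(x,s). \tag{17}$$
Let $a=\operatorname{Re}(1/\Omega)$. Then $E-V-\Omega=a+s\theta+is$ and $1/\Omega=a+is/|\Omega|^2$. By (10),
$$\langle\log|a+s\theta+is-m|\rangle=g+\log|\Omega|+\langle\log|1/\Omega-m|\rangle . \tag{18}$$
With $r=(a-m)/s$, we have
$$\frac{1+(r+\theta)^2}{1+r^2}\le(1+\theta^2)\Big(1+\frac{2r}{1+r^2}\,\frac{\theta}{1+\theta^2}\Big).$$
Since $r$ and $\theta$ are independent, the left side of (18) is at most $\Lambda+\langle\log|a+is-m|\rangle$. Moreover,
$$\Big\langle\log\frac{|a+is-m|}{|1/\Omega-m|}\Big\rangle=\int_{s/|\Omega|^2}^{s}\Big\langle\frac{y^2}{y^2+(a-m)^2}\Big\rangle\frac{dy}y\le2q(s)\log|\Omega| .$$
As $g\ge0$, this proves (17).

Now choose $s_*$ with $q(s_*)=2/5$. By the intermediate value theorem, (7) has a solution $\Omega$ whenever
$$\tfrac14(E-x)^2+s^2\ge1 . \tag{19}$$
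If equality holds in (19), we may take $|\Omega|=1$.

Suppose that some minimizer $x$ of $\ell(\cdot,s_*)$ satisfies (19). There $\Lambda=\ell(s_*)$, so (8) and (17) give $F(E)\le6\ell(s_*)$.

Otherwise $s_*<1$. Consider the set of $s\in[s_*,1]$ at which some minimizer satisfies (19), and the set at which some minimizer satisfies the reverse weak inequality. Both are closed, because $\ell(x,s)$ is continuous and tends to infinity with $|x|$, uniformly in these $s$. Both are nonempty and they cover the interval, so they share a point $s$.

At this $s$ there are minimizers $x_1,x_2$, possibly equal, and a point $x$ between them with equality in (19). Since $|\theta|\le\max(|\theta_1|,|\theta_2|)$, we have $\ell(x,s)\le2\ell(s)$. The function $\delta(\cdot,s)$ vanishes at $x_1$ and $x_2$, and it satisfies $|\delta|\le\frac12$ and $s^2|\partial_x^2\delta|\le2$. With $d=|x_1-x_2|/s$, it follows that
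$$|\delta(x,s)|\le\min\Big(\frac12,\frac{d^2}4\Big)\le\log\Big(1+\frac{d^2}2\Big)\le\big\langle\log\big[(1+\theta_1^2)(1+\theta_2^2)\big]\big\rangle=4\ell(s).$$
So (8) gives $F(E)\le4\ell(s)\le4\ell(s_*)$.

In both cases, (16) yields
$$F(E)\le6\ell(s_*)\le375\pi^2g\le4000\,\gamma(E).$$
This completes the proof of Theorem 1.

**8.** We now return to general $\mu$ and compare the critical fields. Write $\ell=\ell(2)$. Since $\mathcal D=2\langle\ell(V',2)\rangle$, the bound (5) and sections 3 and 6 give
$$h_F\le2\ell\le\mathcal D\le12h_c\le24h_F .$$
This proves the first statement of Theorem 3. It also shows that these quantities tend to zero together. We claim that in this limit, uniformly in $\mu$,
$$h_F=\ell+O(\ell^2),\qquad \mathcal D=4\ell+O(\ell^2). \tag{20}$$

The upper bound on $h_F$ follows from (6). For the lower bound, minimize $F(E+iy)$ over $E$ at fixed $y>0$. At the minimum $\operatorname{Re}G=0$, so (1) gives $w=-is$ with $0<s<1$. By (2),
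$$F\ge\ell+\log\frac{2s}{1+s^2}=\ell+\frac12\log\Big(1-\frac{\tau^2}{(1-\tau)^2}\Big).$$
Here $\tau\le2F$ by (4). Letting $y\downarrow0$ and using (3), we get $h_F\ge\ell-O(\ell^2)$.

For $\mathcal D$, let $\theta=(x-V)/2$ with $x$ a minimizer of $\ell(\cdot,2)$. The formula $\frac12\log(1+\theta^2)=\int_0^\infty(1-\cos t\theta)e^{-t}dt/t$ gives
$$4\ell-\mathcal D=2\int_0^\infty|1-\langle e^{it\theta}\rangle|^2e^{-t}\,\frac{dt}t .$$
Since $\delta=0$,
$$|1-\langle e^{it\theta}\rangle|\le R(t):=\Big\langle\Big|e^{it\theta}-1-\frac{it\theta}{1+\theta^2}\Big|\Big\rangle .$$
The quantity being averaged is at most $(t+t^2)\theta^2$ for $|\theta|\le1$, and at most $t+\min(2,t|\theta|)$ otherwise. Hence
$$R(t)\le C(1+t^2)\,\ell,\qquad \int_0^\infty R(t)(1+t^2)e^{-t}\,\frac{dt}t\le C\ell .$$
This proves (20). With $h_c\ge\mathcal D/12$, it shows that $\liminf h_c/h_F\ge1/3$.

To attain this value, let $V=\pm L$ with probability $c/2$ each and $V=0$ otherwise, where $L\ge1$. As $c\to0$, we have $\mathcal D/c\to2\log(1+L^2/4)$. Note that
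$$T(x_2)T(x_1)=-\begin{pmatrix}1&x_2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-x_1&1\end{pmatrix}.$$
At $E=0$, the product over $2\lfloor n/(2c)\rfloor$ sites is thus, up to sign, a word in $\left(\begin{smallmatrix}1&L\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\L&1\end{smallmatrix}\right)$ and their inverses, with one letter per impurity.

As $c\to0$, this word converges in law to the simple random walk on the free group with two generators, after a Poisson number of steps of mean $n$. The averaged logarithm of the norm converges too, since the number of letters has bounded second moment.

The reduced word has mean length $n/2+O(1)$, and it is uniformly distributed given its length. Each successive letter therefore changes generator with probability $2/3$. So the mean number of maximal runs of one generator is $n/3+O(1)$. A run of $k$ letters has norm at most $1+kL\le2^kL$. Using subadditivity and then letting $n\to\infty$, we obtain
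$$\limsup_{c\to0}\frac{\gamma(0)}{\mathcal D}\le\frac{\frac13\log L+\frac12\log2}{2\log(1+L^2/4)} .$$
The right side tends to $1/12$ as $L\to\infty$. So the constant in Theorem 2 is optimal, and by (20) the lower limit in Theorem 3 is $1/3$.

It remains to find the upper limit. It is at least $1$, because $\gamma=F$ for Cauchy laws [3,6]. For the converse we use modified Prüfer variables, as in [15]. Fix $k\in(0,\pi)$ with $k/\pi$ irrational. Let $s=2\sin k$, let $x$ minimize $\ell(\cdot,s)$, and put $E=x+2\cos k$ and $\theta=(x-V)/s$. By concavity of the logarithm, $\ell(s)\le\ell/\sin^2k$.

For real $\xi$, the matrix $T(E-V)$ multiplies $\Theta=e^{ik}\xi_1-\xi_2$ by
$$e^{ik}(1-i\theta)(1+u\chi),\qquad u=\frac{i\theta}{1-i\theta},\qquad \chi=\bar\Theta/\Theta .$$
The Lyapunov exponent equals the mean one-step logarithmic growth under some stationary law of the direction [8]. With $\chi$ so distributed and independent of $u$,
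$$\gamma(E)=\ell(s)+\langle\log|1+u\chi|\rangle .$$

As $\ell\to0$, every weak limit of the law of $\chi$ is invariant under rotation by $2k$. Hence $\langle\chi^j\rangle\to0$ for each $j\ge1$. Also, $\delta=0$ gives $\langle u\rangle=-\langle|u|^2\rangle$, so $|\langle u^j\rangle|\le\langle|u|^2\rangle\le2\ell(s)$ for all $j\ge1$. Expanding the logarithm, we find
$$\langle\log|1+ru\chi|\rangle=o(\ell(s))\qquad\text{for each fixed }0<r<1 .$$
For $|\zeta|<1$ we have $|1+r\zeta|^2=r|1+\zeta|^2+(1-r)(1-r|\zeta|^2)$. By concavity,
$$r\log|1+\zeta|\le\log|1+r\zeta|+\tfrac12(1-r)\,|\log(1-r)|\,|\zeta|^2 .$$
Apply this with $\zeta=u\chi$, let $\ell\to0$, and then let $r\to1$. We conclude that $\limsup h_c/\ell\le1/\sin^2k$. Letting $k\to\pi/2$ and using (20) completes the proof of Theorem 3.

**9.** For independent, identically distributed site disorder with a finite logarithmic moment, the addition law thus gives the localization length of the chain to within absolute factors. This includes the band edges, the resonant energies and heavy-tailed distributions. In the limit of weak pinning it does not underestimate the first critical field, and it overestimates it by at most a factor of three. That factor is approached by dilute strong impurities of both signs, whose transfer matrices partly cancel at the band centre.

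We conjecture that $\gamma\ge F/3$ holds for every such distribution and every energy, but we have not proved it. Our results do not address the field of total de-pinning, which depends on the support of the density of states.
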